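# Sharp Regret Bounds for Optimistic and Exact Gittins Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farias and Gutin (2022) showed that an optimistic Gittins index with finite lookahead and discount factor $1-1/t$ meets the Lai-Robbins bound for Beta-Bernoulli bandits. Their guarantee identifies only the leading term of the regret. We prove a finite-time bound with explicit dependence on the gaps, the lookahead, and the discount schedule. It covers the exact Gittins index, and on every instance it is tight to within an additive constant. The bound also remains sharp when integrated over the prior. We find that the schedule $1-1/t$ misses Lai's lower bound on Bayesian regret for every lookahead, by a factor of exactly two when the lookahead is finite. In contrast, with $A$ arms, the Gittins policy with discount factor $1-1/(t\log(et))$ has Bayesian regret at most
$$\frac{A-1}{2(A+1)}\left(\log^2T-\log T\log\log T\right)+O(\log T).$$
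We prove that no anytime policy can improve either of the two leading terms.

**Keywords:** multiarmed bandits • Gittins index • anytime policies • Bayesian regret

## 1. Introduction

In the multiarmed bandit (MAB) problem, a decision maker repeatedly samples one of several arms with unknown means. Performance is measured by regret, the reward lost relative to always sampling the best arm. When the means have independent priors and rewards are discounted at a fixed rate, the index rule of Gittins (1979) is optimal.

Farias and Gutin (2022) adapted this rule to undiscounted regret. They use the discount factor $1-1/t$ at time $t$ and replace the index by an optimistic approximation that looks $K$ steps ahead. For Bernoulli arms with uniform priors, their main theorem states that for finite $K$, any $\epsilon>0$, and large $T$,
$$\mathrm{Regret}\le(1+\epsilon)^2\sum_{i:\Delta_i>0}\frac{\Delta_i}{d_i}\log T+C(\epsilon,\boldsymbol\theta,K).$$
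Here $\Delta_i$ is the gap of arm $i$ and $d_i$ is its divergence from the best arm. They left the exact index, $K=\infty$, open. Even an extension of this bound to $K=\infty$ would leave two issues unresolved:

1. Choice of Parameters: The leading term is the same for every $K$ and for many discount schedules, so it cannot tell us which to use.

2. Small Gaps: The remainder is uncontrolled as the gaps shrink. Bayesian regret, however, comes mainly from gaps that shrink with $T$.

We address both issues in the same model. Our contributions are as follows:

1. Exact Regret: Theorem 1 gives a finite-time bound with explicit gap dependence, for every $K\le\infty$ and a broad class of schedules. For the schedule $1-1/t$ it shows that, uniformly in $K$,
$$\mathrm{Regret}=\sum_{i:\Delta_i>0}\frac{\Delta_i}{d_i}\Big(\log T-\tfrac32\log\log T\Big)+O(1).$$

2. Anytime Optimality: Theorem 2 shows that the Gittins policy with discount factor $1-1/(t\log(et))$ has the best Bayesian regret guarantee possible without knowledge of the horizon, up to $O(\log T)$. The matching lower bound applies to all policies.

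3. Suboptimality of the Original Schedule: Theorem 3 shows that the schedule $1-1/t$ is not Bayes optimal even to first order, whatever the lookahead.

### 1.1. Relevant Literature

**1.1.1. Refined Regret Bounds.** Lai and Robbins (1985) identified the leading term of the regret. Honda and Takemura (2015) and Garivier et al. (2022) obtained negative second terms of order $\log\log T$. The closest bounds to ours are those of Ren and Zhang (2024), for Gaussian arms and a known horizon. They bound $d_i\mathsf E[N_i(T)]$, where $N_i(T)$ counts pulls of arm $i$, by $\log T-\frac32\log\log T+O(1)$ for one upper confidence bound (UCB) rule. For another they obtain $\log(Td_i)-\log\log(Td_i)+O(1)$. Theorem 1 has both the coefficient $3/2$ and the gap inside the logarithm, and it covers anytime policies. The analysis of Honda (2019) indicates that, on a fixed instance, the second term can be traded against a remainder that explodes for small gaps. This is why we assess optimality by integrating over instances.

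**1.1.2. Bayesian Regret.** Lai (1987) found the optimal coefficient of $\log^2T$ and attained it with a horizon-dependent rule; see also Kaufmann (2018). Farias and Gutin (2022) proved an $O(\log^4T)$ bound for a doubling version of the Gittins policy. Confidence levels of the form $1-1/(t\log^ct)$ are familiar from Bayes UCB (Kaufmann et al. 2012). We know of no earlier determination of the second term of Bayesian regret for anytime policies.

**1.1.3. Approximations of the Gittins Index.** Chang and Lai (1987) and Russo (2021) relate Gittins indices to confidence bounds. Lattimore (2016) proves logarithmic regret for a finite-horizon Gaussian index, where the exponent $3/2$ already appears. We borrow his idea of bounding an index from below through a sequential test with a curved boundary. We also use the waiting-time decomposition of Honda and Takemura (2015), the sequential Cramér-Rao argument of Wolfowitz (1947), and the change of measure of Lai and Robbins (1985).

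### 1.2. Structure of the Paper

Sections 2 and 3 define the model and the policies. Section 4 contains the main regret bound, and Section 5 treats Bayesian regret. Section 6 lists open questions. The appendices contain the remaining proofs.

## 2. Model and Preliminaries

### 2.1. Arms, Policies, and Regret

There are $A\ge2$ Bernoulli arms with means $\boldsymbol\theta\in(0,1)^A$. A policy $\pi$ chooses an arm at every time $t\in\mathbb N$, using past observations and possibly randomization. Let $N_i(T)$ be the number of pulls of arm $i$ up to time $T$. Put $\theta^*=\max_i\theta_i$, $\Delta_i=\theta^*-\theta_i$, and $d_i=d(\theta_i,\theta^*)$, where $d(\cdot,\cdot)$ is the Bernoulli Kullback-Leibler divergence. Then
$$\mathrm{Regret}(\pi,T,\boldsymbol\theta)=\sum_i\Delta_i\,\mathsf E[N_i(T)].$$
The Bayesian regret, $\mathrm{Regret}(\pi,T)$, is the average of this quantity over independent uniform means.

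Throughout, we write
$$L=\log T,\qquad V(u)=u(1-u),\qquad\Lambda(u)=\log^2\frac1{V(u)},\qquad\Psi(s)=s-\tfrac32\log s.$$
The function $\Psi$ is positive and 1-Lipschitz on $[1,\infty)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

### 2.2. Posteriors

After $n$ pulls with $S$ successes, an arm is in state $y=(n,S)$. Its empirical mean is $x=S/n$. Its posterior is $\mathrm{Beta}(S+1,n-S+1)$, with density $f$ and mean $m$. We add a subscript $n$ when following one arm, and write $\mathbb P_u$ when that arm has mean $u$. We have
$$\log\frac{f(u)}{f(u')}=\int_u^{u'}\frac{ns-S}{V(s)}ds,\qquad d(u,u')=\int_u^{u'}\frac{s-u}{V(s)}ds,\qquad f(u)=f(x)e^{-nd(x,u)}.\tag{1}$$
Also, $2(u-u')^2\le d(u,u')\le(u-u')^2/V(u')$, $f\le n+1$, and $|m-x|\le1/n$. The posterior variance is at most $V(m)/n$, so Chebyshev's inequality gives $f(x)\ge c\sqrt{n/V(m)}$. By log-concavity, for $w$ of either sign,
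$$f(\lambda+w)\le f(\lambda)\,e^{-w(n\lambda-S)/V(\lambda)}.\tag{2}$$

We call a pair $\theta<\mu$ *$\rho$-close* if its odds ratio $\mu(1-\theta)/(\theta(1-\mu))$ is at most $\rho$. Put $\Delta=\mu-\theta$. For such a pair, with constants depending only on $\rho$,
$$V(u)\asymp V(\mu),\quad d(u,u')\asymp\frac{(u-u')^2}{V(\mu)}\qquad\text{for }u,u'\in\Big[\theta-\frac\Delta{2\rho},\,\mu\Big].\tag{3}$$
Moreover, $\Delta\le C_\rho V(\mu)$ and $d(\theta,\mu)\le\log\rho$. Every pair with $\Delta\le V(\mu)/2$ is $e$-close.

### 2.3. Probabilistic Tools

If $\tau$ is a stopping time and $B\subseteq\{\tau<\infty\}$ is determined at time $\tau$, then
$$\mathbb P_{u'}(B)=\mathsf E_u\big[\mathbb 1_B\,f_\tau(u')/f_\tau(u)\big].\tag{4}$$
The count $N_i(T)$ is a stopping time for the rewards of arm $i$, once the other arms' rewards and the randomization are placed in the initial $\sigma$-field. We also use the maximal forms of Hoeffding's inequality:
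$$\mathbb P_u\Big(\max_{n\le n_0}\pm(S_n-nu)\ge s\Big)\le e^{-2s^2/n_0},\qquad\mathbb P_u\big(\exists n\ge n_0:x_n\ge u+w\big)\le e^{-2n_0w^2}.\tag{5}$$

## 3. Gittins Index Policies

### 3.1. Optimistic and Exact Indices

We parameterize the discount factor as $\gamma=1-1/H$, with $H\ge1$. For $K\in\mathbb N\cup\{\infty\}$, let
$$\Phi(\lambda)=\sup_{1\le\tau\le K}\mathsf E_y\Big[(\theta-\lambda)\sum_{s=1}^\tau\gamma^{s-1}+\mathbb 1\{\tau=K\}\,\gamma^KH(\theta-\lambda)^+\Big].$$
Here $\theta$ has the posterior density $f$, and $\tau$ ranges over stopping times of the future rewards. The last term vanishes if $K=\infty$.

The function $\Phi$ is continuous and strictly decreasing, and we denote its root by $v_H^K(y)$. For finite $K$ this is the optimistic Gittins index: subtract $\lambda/(1-\gamma)$ from both sides of equation (3) of Farias and Gutin (2022). For $K=\infty$ it is the Gittins index, written $v_H(y)$. Put $g(\lambda)=\mathsf E_y[(\theta-\lambda)^+]$.

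**Lemma 1.** *The following hold in every state.*

*(a) $m\le v_H\le v_H^K$, and $v_H$ is nondecreasing in $H$.*

*(b) If $w>0$, $x\le\lambda-w$, $n\ge2/w$, and $v_H^K\ge\lambda$, then $w\le2H(n+1)e^{-2nw^2}$.*

*(c) If $K<\infty$, $H\ge2K$, and $v_H^K<\lambda$, then $Hg(\lambda)\le2K(\lambda-m)$.*

Part (a) is well known. The proof is in Appendix A.

### 3.2. Discount Schedules

A *schedule* is a nondecreasing sequence $(H_t)$ with $H_t\ge t$. At time $t$, the policy $\pi^{H,K}$ pulls an arm whose current state has the largest index $v_{H_t}^K$. Ties are broken arbitrarily. The policy of Farias and Gutin has $H_t=t$ and $K<\infty$.

## 4. Analysis and Regret Bounds

Our main result applies to every lookahead and does not require a unique best arm.

**Theorem 1.** *Consider $\pi^{H,K}$, for any schedule, any $K\in\mathbb N\cup\{\infty\}$, and any $\boldsymbol\theta\in(0,1)^A$.*

*(a) Let $i$ be a suboptimal arm, and let $(\theta_i,\theta^*)$ be $\rho$-close. For all $T\ge1$,*
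$$\mathsf E[N_i(T)]\le\frac{\Psi\big(\log(e+H_Td_i)\big)+C_\rho\log^+\frac1{Kd_i}}{d_i}+\frac{C_\rho\Lambda(\theta^*)}{\Delta_i^2}\Big(1+\sum_{\Delta_i^{-2}\le t\le T}H_t^{-1-c\Delta_i}\Big),$$
*where $C_\rho$ depends only on $\rho$ and $c>0$ is absolute.*

*(b) If $\sup_tH_{2t}/H_t<\infty$, then, as $T\to\infty$ and uniformly in $K$,*
$$\mathrm{Regret}(\pi^{H,K},T,\boldsymbol\theta)=\sum_{i:\Delta_i>0}\frac{\Delta_i}{d_i}\Big(\log H_T-\tfrac32\log\log H_T\Big)+O(1).$$

For small gaps we may take $\rho=e$, so the constants in (a) are then absolute. The proof rests on one lemma for the best arm and one for a suboptimal arm.

**Lemma 2** (Underestimation). *Let $0<\epsilon\le\mu/2$, $\mu<1$, and $H\ge1$. Then*
$$\mathbb P_\mu\big(\exists n\ge0:\ v_H(y_n)<\mu-\epsilon\big)\le C\Lambda(\mu)\,\epsilon^{-2}H^{-1-c\epsilon}.$$

**Proof Outline.** When the index first falls below a level, running a fresh sequential test must be unprofitable. Averaging this fact over the stopping states bounds their probability. Appendix B.1 gives the full proof.

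**Lemma 3** (Overestimation). *Let an arm have mean $\theta<\mu<1$. Put $\Delta=\mu-\theta$ and $d=d(\theta,\mu)$. For $\lambda\in[\mu-\Delta/2,\mu]$, let $Z_n(\lambda)=\log(f_n(\theta)/f_n(\lambda))$.*

*(a) For $\bar H\ge1$, the expected number of $n\ge0$ such that $v_H^K(y_n)\ge\lambda$ for some $K$ and some $H\le\bar H$ is at most $C\Delta^{-2}\log(2\bar H/\Delta)$.*

*Suppose that $(\theta,\mu)$ is $\rho$-close. Call $n$ typical if $nd\ge C_0$ and $|x_n-\theta|\le c_0\Delta$. For suitable $c_0>0$ and $C_0\ge1$, depending only on $\rho$, the following also hold.*

*(b) For typical $n$, we have $c_\rho nd\le Z_n(\lambda)\le2nd$, and $v_H^K(y_n)\ge\lambda$ implies*
$$Z_n(\lambda)+\tfrac32\log(nd)\le\log\big(1+H\max(d,1/K)\big)+C_\rho.$$

*(c) The expected number of atypical $n\ge0$ is at most $C_\rho/d$. For $z\ge0$, the expected number of $n\ge0$ with $Z_n(\lambda)\le z$ is at most $(z+C_\rho)/d(\theta,\lambda)$.*

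**Proof Outline.** A stopping rule needs about $1/d$ samples to distinguish $\theta$ from $\lambda$. A Cramér-Rao argument charges the index for these samples. Appendix B.2 gives the full proof.

**Proof of Theorem 1.** Drop the subscript $i$ from $\Delta$, $d$, and $N$, and let constants depend on $\rho$. Set
$$\ell=\log(e+H_Td),\qquad\kappa=\log^+\frac1{Kd},\qquad\lambda_0=\theta^*-\frac\Delta2,\qquad\lambda_1=\theta^*-\frac\Delta{2\ell}.$$
Fix a best arm, and let $\underline v(H)$ be the infimum of $v_H$ over its whole sequence of states. By Lemma 1(a), $\underline v$ is nondecreasing, and the arm pulled at time $t$ has index at least $\underline v(H_t)$.

The times $t\le T$ with $\underline v(H_t)<\lambda_0$ form an initial segment $\{1,\dots,W\}$. Lemma 2 gives, with absolute constants,
$$\mathsf E[W]\le\frac{C\Lambda(\theta^*)}{\Delta^2}\Big(1+\sum_{\Delta^{-2}\le t\le T}H_t^{-1-c\Delta}\Big).\tag{6}$$
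Let $H'=1+\ell^3/d$ and $\mathcal E=\{\underline v(H')<\lambda_1\}$. Lemma 2 also gives $\mathbb P(\mathcal E)\le C\Lambda(\theta^*)d/(\Delta^2\ell)$.

By Lemma 3(b), a typical $n$ with $v_H^K(y_n)\ge\lambda_0$ satisfies
$$n\le\bar n(H):=C_1\big(\log(e+Hd)+\kappa\big)/d.$$
Choose $C_2$, and then $C_3$, so large that
$$n_*:=\Big\lceil\frac{\ell/4+C_2(1+\kappa)}d\Big\rceil>\bar n(H'),\qquad z:=\Psi(\ell)+C_3(1+\kappa)\ge2n_*d.$$

Consider a pull of arm $i$ at time $t\le T$, made after $n$ earlier pulls, with $n$ typical. If $n<n_*$, then $Z_n(\lambda_1)\le2nd\le z$.

Suppose instead that $n\ge\max(n_*,W)$. Then $t>W$, so the arm's index is at least $\lambda_0$ and $n\le\bar n(H_t)$. This forces $n\le\bar n(H_T)$ and $H_t>H'$. Outside $\mathcal E$, the index is therefore at least $\lambda_1$. Because $nd\ge\ell/4$, Lemma 3(b) then gives $Z_n(\lambda_1)\le z$, after enlarging $C_3$ if necessary.

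Distinct pulls have distinct values of $n$. Hence
$$N(T)\le U+(W-n_*)^+,\tag{7}$$
where
$$U=\#\{n\text{ atypical}\}+\#\{n:Z_n(\lambda_1)\le z\}+\mathbb 1_{\mathcal E}\,\bar n(H_T).$$
By (1) and (3), $d/d(\theta_i,\lambda_1)\le1+C/\ell$. Lemma 3(c) and the bound on $\mathbb P(\mathcal E)$ now give
$$\mathsf E[U]\le\frac{\Psi(\ell)+C\kappa}d+\frac{C\Lambda(\theta^*)}{\Delta^2}.\tag{8}$$
Together, (6)–(8) prove (a).

The upper bound in (b) follows because $\sum_tH_t^{-1-c\Delta}<\infty$ and $\kappa\le\log^+(1/d)$. The matching lower bound is proved in Appendix C.2. □

### 4.1. A Growing Finite Lookahead

The proof of (a) uses the lookahead only through $v_H^K\ge v_H$ and Lemma 3(b). The latter is applied at time $t$ only when $1/d\le n<t$. Hence, if the lookahead at time $t$ is $K_t=t$, then (6)–(8) hold with $\kappa=0$. The upper bound in Theorem 2 below therefore also holds for this policy, whose indices are defined by finite dynamic programs.

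## 5. Bayesian Regret and the Choice of Schedule

Let
$$a=\frac{A-1}{2(A+1)},$$
which is the constant of Lai (1987) for our model. In this section, constants may depend on $A$.

**Theorem 2.** *(a) With $H_t=t\log(et)$,*
$$\mathrm{Regret}(\pi^{H,\infty},T)\le a\big(L^2-L\log L\big)+O(L).$$
*(b) There is a constant $C_A'$ such that every policy $\pi$ satisfies*
$$\mathrm{Regret}(\pi,T)\ge a\big(L^2-L\log L\big)-C_A'L\quad\text{for infinitely many }T.$$

**Theorem 3.** *Let $H_t=t$.*

*(a) For every fixed $K<\infty$, $\mathrm{Regret}(\pi^{H,K},T)/L^2\to2a$.*

*(b) For $K=\infty$, the Bayesian regret is $O(L^2)$, and $\liminf_T\mathrm{Regret}(\pi^{H,\infty},T)/L^2>a$.*

To prove these results, fix an arm $i$ and condition on the other means. Put $\mu=\max_{j\ne i}\theta_j$, $V=V(\mu)$, and $N=N_i(T)$. Let $\langle\cdot\rangle$ denote expectation over the other means, summed over $i$. Because $\mu$ has density $(A-1)\mu^{A-2}$,
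$$\mathrm{Regret}(\pi,T)=\Big\langle\int_0^\mu\Delta\,\mathsf E_{\mu-\Delta}[N]\,d\Delta\Big\rangle,\qquad\langle V\rangle=2a,\qquad\langle\Lambda(\mu)\rangle<\infty.$$
For $\Delta\le V/2$ and $d=d(\mu-\Delta,\mu)$, identity (1) gives
$$\Big|\frac\Delta d-\frac{2V}\Delta\Big|\le2.\tag{9}$$

**Lemma 4** (Upper Bound). *For any schedule and any $T\ge3$ with $H_T\le T\log(eT)$,*
$$\mathrm{Regret}(\pi^{H,\infty},T)\le a\big(\log^2H_T-3L\log L\big)+O\Big(L+\sum_{t\le T}\frac{\log t}{H_t}\Big).$$

**Proof.** Gaps below $T^{-1/2}$ contribute $O(1)$. For the remaining gaps, integrating (6) shows that $W$ contributes $O(L+\sum_{t\le T}\log t/H_t)$.

If $\Delta>\max(T^{-1/2},V/2)$, Lemma 3(a) bounds the expected number of pulls after time $W$ by $CL/\Delta^2$. These pulls contribute $O(L\langle\log(2/V)\rangle)=O(L)$.

If $T^{-1/2}\le\Delta\le V/2$, we use (8) with $\rho=e$. Put $r=\log(eH_T\Delta^2)$, so that $|\ell-r|\le C\log(1/V)$. By (9), the contribution of $U$ is at most
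$$\langle V\rangle\int_1^{\log(eH_T)}\Psi(r)\,dr+O(L)=a\big(\log^2H_T-3L\log L\big)+O(L).\quad\square\tag{10}$$

The lower bound separates the cost of exploring from the cost of neglecting the best arm. Let $\Delta_*$ be the gap between the two best arms, and let $N_*$ count pulls of the best arm. Under the prior, define
$$h_t=t\,\mathsf E\Big[\Delta_*\,\mathbb 1\big\{\Delta_*\ge t^{-1/2}\log^2t,\ N_*(t)\le t/2\big\}\Big].$$
Note that $h_t\le2\,\mathrm{Regret}(\pi,t)$. With $I=[L^4/\sqrt T,\,V/2]$ and $n_1=\lceil4\log(T\Delta^2)/d\rceil$, define also
$$X_T=\Big\langle\int_I\Delta\,\mathsf E_{\mu-\Delta}[N\wedge n_1]\,d\Delta\Big\rangle.$$

**Lemma 5** (Lower Bound). *There are constants $C_A$ and $T_A$ such that, for every policy and every $T\ge T_A$ with $1+h_T\le L^3$,*
$$X_T\ge a\big(L^2-L\log L-2L\log(1+h_T)\big)-C_AL,\tag{11}$$
$$\mathrm{Regret}(\pi,T)\ge X_T+\frac14\sum_{\sqrt T\le t\le T}\frac{h_t}t.\tag{12}$$

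The proof is in Appendix C.3. A policy can save on exploration at one horizon by letting $h_T$ be large. If it does so at every horizon, it pays through the sum in (12).

**Proof of Theorem 2.** Part (a) follows from Lemma 4, because $\log^2H_T=L^2+2L\log L+O(L)$ and $\sum_{t\le T}\log t/H_t=O(L)$.

For (b), take $C_A'=C_A+5$, and suppose that the inequality fails for all $T\ge T_0$, with $T_0$ a large integer. Since $2a<1$, we then have $h_T\le L^2$, so Lemma 5 applies. Using $\sum_{\sqrt T\le t\le T}1/t\ge L/4$, we obtain
$$\log(1+h_T)\ge5+\frac1{16}\min_{\sqrt T\le t\le T}h_t,\qquad\text{hence}\qquad h_T\ge1+9\min_{\sqrt T\le t\le T}h_t.$$
The numbers $b_j=\inf\{h_t:t\ge T_0^{2^j}\}$ therefore satisfy $b_{j+1}\ge1+9b_j$. This contradicts $b_j\le4^j\log^2T_0$. □

The phrase "infinitely many" in (b) cannot be replaced by "all large." Let $T_j=2^{2^j}$, and let $H_t$ be the smallest $T_j\ge t$. By Lemma 4, this schedule has regret at most $a(L^2-3L\log L)+O(L)$ at the horizons $T_j$.

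**Proof of Theorem 3.** Part (a) is proved in Appendix D. For (b), Lemma 4 gives regret $O(L^2)$. Thus $h_T=O(L^2)$, and Lemma 5 applies.

For $\Delta\in I$, inequality (7) gives $N\wedge n_1\le U+n_1\mathbb 1\{W>n_*\}$. We have $n_1\le Cn_*$, and Lemma 2 gives $\mathbb P(W>n_*)\le C\Lambda(\mu)/(\Delta^2n_*)$. By (10),
$$X_T\le a(L^2-3L\log L)+O(L).$$
Comparison with (11) shows that $h_T\ge cL$ for all large $T$. The sum in (12) is therefore at least $cL^2$, whereas (11) gives $X_T\ge aL^2-O(L\log L)$. □

## 6. Conclusions

On a fixed instance, all lookaheads have the same regret up to a constant. Averaged over the prior, both the lookahead and the discount schedule affect the leading term. A growing lookahead and one extra logarithm in the schedule give the optimal anytime guarantee up to $O(\log T)$.

Several questions remain. We have not identified the constant in Theorem 3(b), or the best coefficient of $\log T$ in Theorem 2. Our constants are not optimized, so the results do not rank schedules at short horizons. Finally, we have treated only Bernoulli arms with uniform priors.

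## Appendix A. Proof of Lemma 1

(a) The choice $\tau=1$ gives $\Phi(\lambda)\ge m-\lambda$, so $v_H\ge m$. Replacing $\tau$ by $\tau\wedge K$ loses at most $\gamma^KH(\theta-\lambda)^+$ on $\{\tau\ge K\}$, so $v_H^K\ge v_H$.

Now let $\gamma<\gamma'$, and let $G$ be independent of the arm with $\mathbb P(G\ge s)=(\gamma/\gamma')^{s-1}$. For $K=\infty$, the value of $\tau$ under $\gamma$ equals the average value of $\tau\wedge G$ under $\gamma'$. Hence $\Phi$ is nondecreasing in $H$.

(b) Every reward after the first contributes at most $(\theta-\lambda)^+$, so $0\le\Phi(\lambda)\le m-\lambda+Hg(\lambda)$. Here $\lambda-m\ge w/2$ and $g(\lambda)\le f(\lambda)\le(n+1)e^{-2nw^2}$.

(c) We have $m<\lambda$ and $\gamma^K\ge1/2$. The choice $\tau=K$ gives $0>\Phi(\lambda)\ge-K(\lambda-m)+Hg(\lambda)/2$. □

## Appendix B. Results for the Upper Bound

### B.1. Proof of Lemma 2

**Step 1: A sequential test.** For any $\lambda'\in(0,1)$ and $D>0$, there is a stopping time $\sigma\ge1$ such that
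$$\mathbb P_u(\sigma=\infty)\ge\tfrac12\quad(u\ge\lambda'),\qquad\mathsf E_{\lambda'-w}[\sigma]\le C\Big(1+D^{-2}+w^{-2}\log^+\frac Dw\Big)\quad(w>0).$$
It suffices to treat $D\le1$. For $j\ge0$, put $D_j=2^{-j}D$ and $k_j=\lceil(j+1)/D_j^2\rceil$. Stop at the first $k_j$ at which the sample mean is at most $\lambda'-D_j$.

If $u\ge\lambda'$, the probability of stopping is at most $\sum_je^{-2(j+1)}<1/2$. If $u=\lambda'-w$, let $j_0$ be the first $j$ with $D_j\le w/2$. Then $\mathbb P_u(\sigma>k_j)\le e^{-2(j+1)}$ for $j\ge j_0$. Because $4<e^2$, it follows that $\mathsf E_u[\sigma]\le k_{j_0}+CD^{-2}$, which gives the claim.

**Step 2: States with a small index.** Fix $\lambda\in(0,1)$, and write $V=V(\lambda)$ and $\Lambda=\Lambda(\lambda)$. For a state $y$, put
$$Y=n\lambda-S,\qquad\Xi=\max\big(1,Y,\sqrt{nV}\big).$$
On $[\lambda,\lambda+V/2]$, the function $V(\cdot)$ lies in $[V/2,3V/2]$. Hence (1) gives
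$$f(\lambda+w)\ge e^{-5/4}f(\lambda)\qquad\text{for }0\le w\le V/(2\Xi).\tag{13}$$

Suppose that $v_H(y)<\lambda$, and let $0<\eta\le V/(4\Xi)$. Since $\Phi(\lambda)<0$, the test of Step 1 with $\lambda'=\lambda+\eta$ has negative value. By (13), its gain from means in $[\lambda+\eta,\lambda+2\eta]$ is at least $cH\eta^2f(\lambda)$. Therefore, for every $D>0$,
$$cH\eta^2f(\lambda)\le\int_0^\lambda\varphi(w)f(\lambda-w)\,dw,\qquad\varphi(w)=w(1+D^{-2})+\frac{\log^+(D/(w+\eta))}{w+\eta}.\tag{14}$$

**Step 3: Probabilities under $\mathbb P_\lambda$.** Let $\tau$ be the first $n\ge0$ with $v_H(y_n)<\lambda$. For $q\in\{1,2,4,\dots\}$, put
$$B_q=\{\tau<\infty,\ q/2<\Xi_\tau\le q\},\qquad\eta=\eta_q=\frac V{4q},\qquad R=\frac{H\eta^2}\Lambda.$$
We claim that
$$\mathbb P_\lambda(B_q)\le C/R,\qquad\text{and}\qquad\mathbb P_\lambda(B_q)=0\ \text{ unless }\ 1/\eta\ge c\log H.\tag{15}$$

Assume first that $R\ge R_0$, a large absolute constant. Set
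$$r=\log R,\qquad n_0=\frac{q^2}{2r},\qquad D=\frac{4r}q=\frac{16r\eta}V.$$
Let $B=B_1$ if $q=1$, and $B=B_q\cap\{\tau\ge n_0\}$ otherwise. On $B_q\setminus B$ we have $q\ge2$ and $\sqrt{\tau V}\le q/2$, so $Y_\tau>q/2$. By (5), $\mathbb P_\lambda(B_q\setminus B)\le1/R$.

Now apply (14) in the state $y_\tau$, divide by $f_\tau(\lambda)$, and take the $\mathbb P_\lambda$-expectation on $B$. By (4),
$$c\Lambda R\,\mathbb P_\lambda(B)\le\int_0^\lambda\varphi(w)\,\mathbb P_{\lambda-w}(B)\,dw.\tag{16}$$
We split the integral into three ranges.

- For $w\le r\eta$, (2) and (4) give $\mathbb P_{\lambda-w}(B)\le e^{wq/V}\mathbb P_\lambda(B)\le R^{1/4}\mathbb P_\lambda(B)$. The integral of $\varphi$ over this range is at most $1+\log^2(16r/V)\le C\Lambda r^2$. For large $R_0$, this range contributes at most half of the left side of (16).
- For $r\eta<w\le D$, the integral of $\varphi$ is at most $1+\log^2(16/V)\le C\Lambda$.
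- The range $w>D$ is empty if $q=1$. Otherwise, on $B$ we have $Y_\tau\le q=n_0D/2\le\tau w/2$, that is, $x_\tau\ge\lambda-w/2$. By (5), $\mathbb P_{\lambda-w}(B)\le e^{-4rw^2/D^2}$. This range contributes at most $C$.

Thus $\mathbb P_\lambda(B)\le C/R$. This proves the first part of (15), which is trivial when $R<R_0$.

If $R\ge R_0$ and $r\eta\ge1$, only the first range is present, so $\mathbb P_\lambda(B)=0$. In that case $n_0<q/2$ as well, so $B_q\setminus B$ is empty because $Y_\tau\le\tau$. Hence $\mathbb P_\lambda(B_q)>0$ requires $H<R_0\Lambda\eta^{-2}e^{1/\eta}$. Since $\Lambda\le\eta^{-2}$, this implies $H\le e^{C/\eta}$, which proves the second part.

**Step 4: Change of measure.** Take $\lambda=\mu-\epsilon$. Then $\epsilon\le\min(\lambda,1-\lambda)\le2V$ and $\Lambda\le C\Lambda(\mu)$. At time $\tau$ we have $m<\lambda$, so $Y>-1$. For $w=\epsilon/4$, identity (1) gives
$$\log\frac{f(\lambda)}{f(\lambda+w)}\ge-1+\frac{2wY^+}{3V}+\frac{nw^2}{3V}\ge\frac{2w\Xi}{3V}-\frac43.$$
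To the right of $\lambda$, the slope of $\log f$ is at most $1/V$, so $f(\mu)\le e^2f(\lambda+w)$. Thus $f_\tau(\mu)/f_\tau(\lambda)\le Ce^{-c\epsilon/\eta_q}$ on $B_q$.

We combine this with (4) and (15), using the second part of (15) on half of the exponent:
$$\mathbb P_\mu(\tau<\infty)\le\frac{C\Lambda}{H^{1+c\epsilon}}\sum_q\eta_q^{-2}e^{-c\epsilon/\eta_q}\le\frac{C\Lambda}{\epsilon^2H^{1+c\epsilon}}.$$
The last step holds because the $\eta_q$ form a geometric sequence. □

### B.2. Proof of Lemma 3

(a) The expected number of $n$ with $x_n>\theta+\Delta/4$ is at most $C/\Delta^2$. For all other $n$, Lemma 1(b) with $w=\Delta/4$ shows that $v_H^K(y_n)\ge\lambda$ forces $n\le C\Delta^{-2}\log(2\bar H/\Delta)$.

(b) We first prove a necessary condition for a large index. Let $k\le K$ be a positive integer, and put $\beta=2\sqrt{k/V(\lambda)}$. We claim that $v_H^K(y)\ge\lambda$ implies
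$$\Big(1+\frac Hk\Big)\int_\lambda^1(u-\lambda)e^{\beta(u-\lambda)}f(u)\,du\ \ge\ \int_0^\lambda(\lambda-u)e^{\beta(u-\lambda)}f(u)\,du.\tag{17}$$

Fix a stopping time $1\le\tau\le K$. Let $\nu=\tau\wedge k\wedge G$, where $G$ is independent of the arm and $\mathbb P(G\ge s)=\gamma^{s-1}$. Put
$$\psi(u)=\mathsf E_u[\nu]=\sum_{s\le k}\gamma^{s-1}\mathbb P_u(\tau\ge s)\ge1.$$
If $S'_\nu$ counts the successes among the first $\nu$ future rewards, then $\psi'(u)=\mathsf E_u[\nu(S'_\nu-\nu u)]/V(u)$. We have $\mathsf E_u[\nu^2]\le k\psi(u)$, and Wald's second identity gives $\mathsf E_u[(S'_\nu-\nu u)^2]=V(u)\psi(u)$. By the Cauchy-Schwarz inequality,
$$|(\log\psi)'(u)|\le\sqrt{k/V(u)}.$$
Concavity gives $V(\lambda+s(u-\lambda))\ge(1-s)V(\lambda)$ for $s\in[0,1]$. Integrating, we get $|\log\psi(u)-\log\psi(\lambda)|\le\beta|u-\lambda|$.

In the objective defining $\Phi$, the factor multiplying $u-\lambda$ is at least $\psi(u)$ when $u<\lambda$. When $u>\lambda$, it equals
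$$\sum_{s\ge1}\gamma^{s-1}\mathbb P_u(\tau\ge s\wedge K)\le\frac{\psi(u)}{1-\gamma^k}\le\Big(1+\frac Hk\Big)\psi(u),$$
because the probabilities are nonincreasing in $s$. The value of $\tau$ is therefore at most $\psi(\lambda)$ times the left side minus the right side of (17). Since $\psi(\lambda)\ge1$, failure of (17) would give $\Phi(\lambda)<0$. This proves the claim.

From now on, constants depend on $\rho$. By (1) and (3),
$$Z_n(\lambda)=n\big[d(\theta,\lambda)-\omega(x_n-\theta)\big],\qquad\omega=\int_\theta^\lambda\frac{ds}{V(s)}\le\frac{Cd}\Delta,\qquad cd\le d(\theta,\lambda)\le d.$$
A sufficiently small $c_0\le1/(4\rho)$ thus gives $cnd\le Z_n(\lambda)\le2nd$ for typical $n$.

Apply (17) with $k=\min(K,\lceil1/d\rceil)$, so that $\beta\Delta\le C$. For typical $n$, the slope $\zeta=n(\lambda-x)/V(\lambda)$ is at least $cnd/\Delta$. It exceeds $2\beta$ if $C_0\ge64$ is large enough. By (2), the integral on the left of (17) is at most
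$$4f(\lambda)/\zeta^2\le Cf(\lambda)\Delta^2/(nd)^2.$$
On the right of (17), keep only $u\in[x,\,x+\Delta/\sqrt{nd}]$. There $\lambda-u\ge\Delta/8$, $e^{\beta(u-\lambda)}\ge c$, and $f(u)\ge cf(x)\ge cf(\theta)$. The right side is thus at least $cf(\theta)\Delta^2/\sqrt{nd}$. Taking logarithms proves (b).

(c) By Chernoff's bound and (3), $\mathbb P(|x_n-\theta|>c_0\Delta)\le2e^{-cnd}$. Summing gives the first claim.

The random walk $Z_n(\lambda)$ has drift $d(\theta,\lambda)$ and increments at most $\log\rho$. By Wald's identity, its first passage time above $z$ has mean at most $(z+\log\rho)/d(\theta,\lambda)$. A later visit to $(-\infty,z]$ requires the restarted walk to be negative. By (b), this happens only at atypical times of the restarted sample, whose expected number is at most $C/d$. □

## Appendix C. Results for the Lower Bounds

### C.1. Two Auxiliary Lemmas

**Lemma C.1.** *Suppose that $\log H_T=O(L)$, and let $\lambda=\theta^*+2L/\sqrt T<1$. For large $T$, uniformly in $\boldsymbol\theta$ and $K$, the following holds under $\pi^{H,K}$ with probability at least $1-1/T$: at some time $t\in[T/A,T]$, every arm has index below $\lambda$.*

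**Proof.** Put $n=\lceil T/A\rceil-1$ and $w=L/\sqrt T$. At some time $t\in[T/A,T]$, an arm with exactly $n$ earlier pulls is chosen. With probability at least $1-Ae^{-L^2/A}$, the first $n$ rewards of every arm have average at most $\theta^*+w$. Lemma 1(b) then shows that the chosen arm has index below $\lambda$, and its index is the largest. □

**Lemma C.2.** *Let an arm have mean $\theta$, and let $(\theta,\lambda)$ be $\rho$-close. Put $\Delta=\lambda-\theta$ and $d=d(\theta,\lambda)$. Let $\ell\ge1$, $0\le\Gamma\le2\ell$, $0<b<1$, $n_0=b\ell/d$, and $n_1=\lceil4\ell/d\rceil$. For a stopping time $N$, let $G=\{n_0\le N<n_1,\ |x_N-\theta|\le\Delta\}$. Then*
$$d\,\mathsf E[N\wedge n_1]\ge\Gamma\,\mathbb P(N\ge n_0)-\frac{e^\Gamma\Delta}{\sqrt\ell}\,\mathsf E\big[\mathbb 1_Gf_N(\lambda)\big]-C_{\rho,b}.$$

**Proof.** Constants depend on $\rho$ and $b$. Put $\nu=N\wedge n_1$ and $M=S_\nu-\nu\theta$. Let
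$$Z=\log\frac{f_\nu(\theta)}{f_\nu(\lambda)}=\nu d-\omega M,\qquad0<\omega\le Cd/\Delta.$$
Wald's identities give $\mathsf E[Z]=d\,\mathsf E[\nu]$ and $\mathsf E[M^2]\le n_1V(\theta)\le C\ell\Delta^2/d^2$. Also, $\mathsf E[Z^-]\le\mathsf E[e^{-Z}]=1$.

Let $F=\{N\ge n_0,\ |M|\le c\ell\Delta/d\}$, with $c\le b$ so small that $\omega|M|\le2\ell$ on $F$. Chebyshev's inequality gives $\mathbb P(F)\ge\mathbb P(N\ge n_0)-C/\ell$. On $F\cap\{N\ge n_1\}$ we have $Z\ge2\ell\ge\Gamma$.

The rest of $F$ lies in $G$. There $V(m)\le V(\theta)+\Delta+1/n_0\le CV(\theta)$, so $f_\nu(x_\nu)\ge c\sqrt\ell/\Delta$. Moreover,
$$\nu\,d(x_\nu,\theta)\le\chi:=\frac{M^2}{n_0V(\theta)},\qquad\mathsf E[\chi]\le C.$$
Using $\log s\le s$, we obtain on this event
$$Z\ge\log\frac{\sqrt\ell}{\Delta f_N(\lambda)}-\chi-C\ge\Gamma-\frac{e^\Gamma\Delta f_N(\lambda)}{\sqrt\ell}-\chi-C.$$
The result follows from $\mathsf E[Z]\ge\mathsf E[Z\mathbb 1_F]-1$. □

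### C.2. Proof of the Lower Bound in Theorem 1(b)

Constants here depend on $\boldsymbol\theta$ and the schedule, but not on $K$. The assumption on the schedule gives $\log H_T=O(L)$. Take $\lambda$ as in Lemma C.1, and put
$$H=H_{\lceil T/A\rceil},\qquad\ell=\log H=\log H_T+O(1),\qquad d=d(\theta_i,\lambda),\qquad n_1=\lceil4\ell/d\rceil.$$
Let $\tau$ be the first $n$ at which arm $i$ has $v_H(y_n)<\lambda$. By Lemmas C.1 and 1(a), $N_i(T)\ge\tau$ with probability at least $1-1/T$.

On $\{\tau<n_1\}$, apply (14) with $D=1$ and $\eta=V(\lambda)/(4n_1)$. By (2), there is a constant $w_0>0$ such that $f_\tau(\lambda-w)\le\sqrt Hf_\tau(\lambda)$ for $0\le w\le w_0$. The function $\varphi$ is bounded on $[w_0,1]$, and its integral over $[0,1]$ is $O(\log^2\ell)$. Hence
$$cH\ell^{-2}f_\tau(\lambda)\le C\sqrt H(\log^2\ell)f_\tau(\lambda)+C.$$
For large $T$, this gives $f_\tau(\lambda)\le C\ell^2/H$ on $\{\tau<n_1\}$. Because $f_n(\lambda)\ge V(\lambda)^n$, it also shows that $\tau\ge b\ell/d$ surely, for some constant $b\in(0,1)$.

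Lemma C.2 with $\Gamma=\Psi(\ell)$ now yields $d\,\mathsf E[\tau\wedge n_1]\ge\Psi(\ell)-C$. Finally, $\mathsf E[N_i(T)]\ge\mathsf E[\tau\wedge n_1]-n_1/T$ and $d=d_i+O(L/\sqrt T)$. □

### C.3. Proof of Lemma 5

**Proof of (11).** Put $\bar h=1+h_T$ and $p(w)=\mathbb P_{\mu+w}(N\le T/2)$. Let $J=[L^2/\sqrt T,\,1-\mu]$, and treat integrals over empty intervals as zero. By definition,
$$h_T=T\Big\langle\int_Jw\,p(w)\,dw\Big\rangle.$$
For $\Delta\in I$, apply Lemma C.2 with $\theta=\mu-\Delta$, $\lambda=\mu$, $\rho=e$, a small absolute constant $b$, and
$$\ell=\log(T\Delta^2),\qquad\Gamma=\ell+\tfrac12\log\ell-\log(\bar hL).$$
Since $8\log L\le\ell\le L$ and $\bar h\le L^3$, we have $0\le\Gamma\le2\ell$. Also, $n_1\le L^2/\Delta^2\le T/2$ for large $T$. We multiply the conclusion of Lemma C.2 by $\Delta/d$, integrate over $I$, and apply $\langle\cdot\rangle$. The constant in the lemma costs $O(L)$, and three terms remain.

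*The main term.* We use (9) and substitute $\ell$ for $\Delta$. The range of $\ell$ is $[8\log L,\,L-2\log(2/V)]$. Extending it to $[0,L]$ changes $V\int\Gamma\,d\ell$ by $O(L)$, because $V\log(2/V)$ is bounded. Thus
$$\Big\langle\int_I\frac\Delta d\,\Gamma\,d\Delta\Big\rangle=2a\int_0^L\Gamma\,d\ell+O(L)=a\big(L^2-L\log L-2L\log\bar h\big)+O(L).$$

*Early stopping.* Under $\mathbb P_\theta$, the log-likelihood ratio of $\theta$ against $\mu+\Delta$ has increments with mean and variance at most $Cd$. For small $b$, Kolmogorov's inequality shows that it stays below $\ell/2$ up to time $n_0$, except with probability $C/\ell$. By (4),
$$\mathbb P_\theta(N<n_0)\le C/\ell+\sqrt T\,\Delta\,p(\Delta).$$
Because $\Delta\ge L^4/\sqrt T$ on $I$,
$$\Big\langle\int_I\frac\Delta d\,\Gamma\,\mathbb P_\theta(N<n_0)\,d\Delta\Big\rangle\le O(L)+\frac{Ch_T}{L^3}=O(L).$$

*The posterior density.* On $G$ we have $N\le4L/d$ and $\mu-x_N\le2\Delta$. Identity (1) then gives $f_N(\mu+w)\ge cf_N(\mu)$ for $0\le w\le\Delta/L$. Since $[\Delta/(2L),\Delta/L]\subseteq J$,
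$$\mathbb 1_G\,\frac{\Delta^2}{L^2}f_N(\mu)\le C\,\mathbb 1\{N\le T/2\}\int_Jw\,f_N(\mu+w)\,dw.$$
Furthermore, (4) and $\int f_N=1$ give
$$\int_0^1\mathsf E_u\big[\mathbb 1\{N\le T/2\}f_N(\mu+w)\big]\,du=p(w).$$
Finally, $e^\Gamma\Delta/\sqrt\ell=T\Delta^3/(\bar hL)$ and $d\ge2\Delta^2$. Combining these facts,
$$\Big\langle\int_I\frac\Delta d\,\frac{e^\Gamma\Delta}{\sqrt\ell}\,\mathsf E_\theta[\mathbb 1_Gf_N(\mu)]\,d\Delta\Big\rangle\le\frac{CLT}{\bar h}\Big\langle\int_Jw\,p(w)\,dw\Big\rangle\le CL.$$
These three estimates prove (11).

**Proof of (12).** Since $n_1\le L^2/\Delta^2$, the quantity $X_T$ counts at most $L^2/\Delta_*^2$ pulls of each suboptimal arm. Every other suboptimal pull costs at least $\Delta_*$. Hence
$$\mathrm{Regret}(\pi,T)-X_T\ge\mathsf E\Big[\Delta_*\big(T-N_*(T)-AL^2/\Delta_*^2\big)^+\Big].$$
Call $t\in[\sqrt T,T]$ *bad* if the event in the definition of $h_t$ occurs. If there is a bad time, let $t^*$ be the last one. Then $T-N_*(T)\ge t^*/2$, and $t^*\Delta_*^2\ge L^4/16\ge4AL^2$ for large $T$. The positive part above is therefore at least $t^*/4$, and hence at least one quarter of the number of bad times. Taking expectations proves (12). □

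## Appendix D. Proof of Theorem 3(a)

Fix $\delta\in(0,1/4)$. Constants may depend on $\delta$, $K$, and $A$. We use the notation of Section 5, with $\theta=\mu-\Delta$.

**Upper bound.** Put $\lambda=\mu-\delta\Delta$. Let $W'$ count the times $t\le T$ such that the best arm has $v_t^K(y_n)<\lambda$ for some $n$. For $t\ge2K$, let $\tau_t$ be the first such $n$. Lemma 1(c) gives, for each fixed $\lambda$,
$$\int_0^{1-\lambda}\epsilon\,\mathbb P_{\lambda+\epsilon}(\tau_t<\infty)\,d\epsilon=\mathsf E\big[g_{\tau_t}(\lambda)\mathbb 1\{\tau_t<\infty\}\big]\le\frac{2K}t,$$
where the expectation is under a uniform prior. The density of $\mu$ is bounded. The substitution $(\mu,\Delta)\mapsto(\lambda,\epsilon)$, with $\epsilon=\delta\Delta$, therefore shows that $W'$ contributes $O(L)$ to the Bayesian regret.

At all other times, the pulled arm has index at least $\lambda$. As in the proof of Lemma 4, gaps outside $[T^{-1/2},V/2]$ contribute $O(L)$. For gaps inside this interval, Lemma 3(b) and (c) bound the expected number of such pulls by $(L+C)/d(\theta,\lambda)$. By (1),
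$$d(\theta,\lambda)\ge\frac{(1-\delta)^2\Delta^2}{2(V+\Delta)}.$$
Integrating gives Bayesian regret at most $2a(1-\delta)^{-2}L^2+O(L)$.

**Lower bound.** Restrict to $\mu\in[\delta,1-\delta]$ and $\Delta\in[T^{-1/2+\delta},\delta/4]$. The estimates below are uniform on this set. Put $\lambda=\mu+2L/\sqrt T$.

By Lemmas C.1 and 1(c), with probability tending to one there is an $n\le N$ at which $g_n(\lambda)\le C(\lambda-m_n)/T$. For large $T$, this forces $n\ge1$. Write $Q=n\,d(x_n,\lambda)$. With $\Xi$ as in Appendix B.1, inequality (13) and Section 2.2 give
$$g_n(\lambda)\ge\frac{c\sqrt n\,e^{-Q}}{\Xi^2},\qquad\lambda-m_n\le\frac{2\Xi}n,\qquad\Xi^2\le n(1+Q).$$
Hence $T\le Ce^Q(1+Q)^{3/2}$, so $Q\ge(1-\delta)L$ for large $T$.

Now $Q=Z_n(\lambda)+n\,d(x_n,\theta)$, where $Z_n(\lambda)=\log(f_n(\theta)/f_n(\lambda))$. The second term is at most $C(S_n-n\theta)^2/n$. Applying (5) on dyadic blocks shows that it is at most $\delta L$ for all $n\le T$, except with probability $CLe^{-cL}$.

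By Kolmogorov's inequality, $Z_n(\lambda)<(1-2\delta)L$ for all $n\le(1-3\delta)L/d(\theta,\lambda)$, except with probability $O(1/L)$. Since $d(\theta,\lambda)=(1+o(1))d(\theta,\mu)$, we conclude that
$$\mathsf E_\theta[N]\ge(1-3\delta-o(1))\frac L{d(\theta,\mu)}.$$
Integrating with (9) gives
$$\liminf_T\frac{\mathrm{Regret}(\pi^{H,K},T)}{L^2}\ge(1-3\delta)(1-2\delta)\big\langle V\,\mathbb 1\{\delta\le\mu\le1-\delta\}\big\rangle.$$
Letting $\delta\to0$ in both bounds completes the proof. □
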